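# Well-Posedness of Sparse Inverse Scale Space Methods with Convex Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burger showed that the $\ell^1$ inverse scale space flow has a unique solution if the forward operator is compact and injective and the data term is a squared Hilbert norm. We determine exactly for which data terms this remains true. Consider bounded operators into a Banach space, weights bounded away from zero, and a convex coercive function of the residual that is minimal at zero and bounded on bounded sets. The flow is uniquely solvable for all injective operators and all data if and only if this function is Gâteaux differentiable and constant on no line segment. The reconstruction is then a finitely supported step function whose jumps do not accumulate. If the data term is moreover continuously differentiable, we prove a stability estimate. If it is even, we characterize finite termination for exact data, as well as the non-injective operators for which uniqueness persists. Finally we prove existence and uniqueness for block sparsity, including complex coefficients, under an additional second-order condition on the data term.

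## 1. Introduction

Inverse scale space methods replace the regularization parameter of $\ell^1$-minimization by a stopping time, and thereby reduce the bias of variational reconstructions (cf. [1, 3, 14]). They are given by a degenerate evolution equation for a subgradient of the unknown, so it is not obvious that they define a reconstruction at all.

Let $X$ be a separable Hilbert space, possibly of finite dimension, with orthonormal basis $(\phi_j)$. Let $A:X\to Y$ be a bounded linear operator into a real Banach space, and let $w_j>0$ be weights. We absorb the weights by writing $c_j$ for $w_j$ times the coefficient of $\phi_j$, and set
$$a_j=\frac{A\phi_j}{w_j},\qquad Bc=\sum_j c_ja_j,\qquad F(c)=H(Bc-y),\qquad c\in\ell^1,$$
with data $y\in Y$ and a data term $H$. The sparse inverse scale space method is
$$s'(t)\in-B^*\partial H(Bc(t)-y),\qquad s_j(t)\in\operatorname{sign}(c_j(t)),\qquad s(0)=0, \tag{1.1}$$
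where $\operatorname{sign}(0)=[-1,1]$. A *solution* on $[0,T)$, $T\le\infty$, consists of measurable $c_j$ and locally absolutely continuous $s_j$ such that $c(t)\in\ell^1$ and (1.1) holds for almost every $t$. No continuity or integrability of $c$ is required, and we identify functions that agree almost everywhere.

Our standing assumptions are the following.

- **(A)** The atoms $a_j$ converge weakly to zero.
- **(H)** $H:Y\to[0,\infty)$ is convex, bounded on bounded sets, has bounded sublevel sets, and satisfies $H(0)=0$.

Assumption (A) holds for every bounded $A$ if $\inf_j w_j>0$. It means that $B$ is weak\*-to-weak continuous, a condition familiar from convergence rate theory [8]. We call $H$ *smooth* if it is Gâteaux differentiable, or equivalently if $\partial H$ is single-valued. We call it *rotund* if it is constant on no nondegenerate line segment.

Burger [1, Theorem 2.1] obtained unique solvability for $H=\frac12\|\cdot\|^2$ on a Hilbert space, with $A$ compact and injective and weights bounded below. In finite dimensions, Burger, Möller, Benning and Osher [3] constructed piecewise constant solutions by a finite recursion, which Möller and Burger [13] extended to polyhedral functionals. For finite-dimensional least squares, Osher et al. [14, Theorem 2.1] proved uniqueness of $s$ and $Bc$ among right-continuous paths, and of $c$ under linear independence. Huang and Yao [11, Appendix A] indicate, again in finite dimensions, that this extends to other losses under mild conditions. In infinite dimensions there are existence results for other regularizers [2, 9], and least squares in Hilbert space can be treated by maximal monotone operators (cf. [10]).

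The uniqueness proof in [1] shows that a Hilbert distance between two solutions decreases. For general $H$ the underlying dual equation is doubly nonlinear [5], and contraction fails in general for convex gradient flows outside Hilbert spaces [15]. We use a minimality property of all solutions instead.

In Section 2 we describe all solutions of (1.1) for smooth $H$ and arbitrary nullspace. We deduce our main result: the theorem of [1] extends to a data term satisfying (H) *if and only if* it is smooth and rotund. Neither compactness of $A$ nor reflexivity of $Y$ is needed. Section 3 adds stability in the data for injective operators and rotund $H$ of class $C^1$. Section 4 treats finite termination and gives the exact condition on the nullspace, for $H$ smooth, rotund and even. In Section 5 we turn to block sparsity, where the polyhedral structure is lost, and prove uniqueness under a positive definite Hessian condition.

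## 2. Existence and Uniqueness of the Flow

By (A) the atoms are bounded, and by (H) the function $H$ is Lipschitz on bounded sets. Hence there is $L>0$ such that
$$\|B^*\xi\|_\infty\le L\quad\text{whenever }\xi\in\partial H(Bc-y)\text{ and }F(c)\le F(0). \tag{2.1}$$
Let $\mathcal S$ be the set of sequences $\sigma$ with $\sigma_j\to0$ and $\|\sigma\|_\infty\le1$. For $\sigma\in\mathcal S$ we define
$$I(\sigma)=\{j:|\sigma_j|=1\},\qquad N(\sigma)=\{c\in\ell^1:\langle\sigma,c\rangle=\|c\|_1\}.$$
The set $I(\sigma)$ is finite, and $\sup_{j\notin I(\sigma)}|\sigma_j|<1$. The cone $N(\sigma)$ consists of the sequences with $c_j=\lambda_j\sigma_j$, $\lambda_j\geq 0$, on $I(\sigma)$ and $c_j=0$ elsewhere. Thus the sign condition in (1.1) reads $c(t)\in N(s(t))$.

The first lemma refines the usual Bregman estimate for the flow (cf. [4]).

**Lemma 2.1.** *Let $(c,s)$ be any solution of (1.1). Then $s$ takes values in $\mathcal S$ and is $L$-Lipschitz in the supremum norm. For every $t_0$ and every $u\in N(s(t_0))$,*
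$$F(c(t))\le F(u)\quad\text{for almost every }t>t_0. \tag{2.2}$$

*Proof.* By continuity $|s_j|\le1$ everywhere. If $c_j(t)\ne0$, then $c_j(t)=|c_j(t)|s_j(t)$ and $|s_j|^2$ is maximal at $t$. Hence $s_j'\cdot c_j=0$ almost everywhere, and summation gives $\langle s',c\rangle=0$. Outside a null set, the subgradient inequality therefore yields
$$F(c(t))\le F(u)+\langle s'(t),u\rangle\quad\text{for all }u\in\ell^1. \tag{2.3}$$
The choice $u=0$ and (2.1) give $\|s'\|_\infty\le L$. By (A) we have $s_j'(t)\to0$ as $j\to\infty$, so $s(t)\in\mathcal S$ by dominated convergence.

Let $t$ be a Lebesgue point of the bounded function $F(c(\cdot))$, and put
$$m(\alpha)=\frac1{t-\alpha}\int_\alpha^tF(c(\tau))\,d\tau,\qquad 0\le\alpha<t.$$
If $u\in N(s(\alpha))$, then $\langle s(t)-s(\alpha),u\rangle\le0$, and integration of (2.3) gives $m(\alpha)\le F(u)$. Taking $u=c(\alpha)$ we find, almost everywhere,
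$$m'(\alpha)=\frac{m(\alpha)-F(c(\alpha))}{t-\alpha}\le0.$$
Consequently $F(c(t))=\lim_{\alpha\uparrow t}m(\alpha)\le m(t_0)\le F(u)$ for $t_0<t$ and $u\in N(s(t_0))$. $\square$

Now let $H$ be smooth. For $\sigma\in\mathcal S$ let $P(\sigma)$ be the set of minimizers of $F$ on $N(\sigma)$. It is nonempty, because $BN(\sigma)$ is a finitely generated cone, hence closed in a finite-dimensional space.

All minimizers have the same gradient, as in Mangasarian's observation [12]. Indeed, let $u,\tilde u\in P(\sigma)$ and $\xi=H'(Bu-y)$. Then $\langle\xi,B\tilde u-Bu\rangle$ is nonnegative by optimality and nonpositive by convexity. So the supporting affine function of $H$ at $Bu-y$ also supports $H$ at $B\tilde u-y$, which gives $\xi=H'(B\tilde u-y)$. We denote this gradient by $\xi(\sigma)$. With $v=-B^*\xi(\sigma)$ the optimality conditions are
$$\sigma_jv_j\le0\quad(j\in I(\sigma)),\qquad u_jv_j=0\quad(u\in P(\sigma),\text{ all }j). \tag{2.4}$$

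We use the recursion of [3, 13]. Starting from $t_0=0$ and $s^0=0$, set
$$\begin{gathered}P_k=P(s^k),\quad \xi^k=\xi(s^k),\quad v^k=-B^*\xi^k,\quad \tau_k=\sup\{\tau:\|s^k+\tau v^k\|_\infty\le1\},\\ t_{k+1}=t_k+\tau_k,\qquad s^{k+1}=s^k+\tau_kv^k.\end{gathered} \tag{2.5}$$
The recursion *terminates* if $\tau_k=\infty$, that is, if $v^k=0$. We write $f_k$ for the value of $F$ on $P_k$.

**Theorem 2.2.** *Assume (A) and (H), and let $H$ be smooth.*

1. *The values $f_k$ decrease strictly. Either the recursion terminates or $t_k\to\infty$.*
2. *The solutions of (1.1) on any interval $[0,T)$ are exactly the pairs with $c$ measurable and*
$$s(t)=s^k+(t-t_k)v^k\ \text{ on }[t_k,t_{k+1}),\qquad c(t)\in P_k\ \text{ a.e. on }[t_k,t_{k+1}). \tag{2.6}$$
*In particular a global solution exists and $s$ is unique.*
3. *If $H$ is also rotund, then $Bc$ is unique. If in addition $A$ is injective, then $c$ is unique. It is a step function with finitely supported values and finitely many jumps on each bounded interval.*

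*Proof.* We have $\tau_k>0$, by the first condition in (2.4) and since $\sup_{j\notin I(s^k)}|s_j^k|<1$. By the second condition,
$$P_k\subset N(s^k+\tau v^k)\quad\text{for finite }\tau\in[0,\tau_k]. \tag{2.7}$$
Hence $f_{k+1}\le f_k$. Equality would imply $P_k\subset P_{k+1}$ and thus $v^{k+1}=v^k$. Since $\tau_{k+1}>0$, this contradicts the maximality of $\tau_k$.

Suppose that the recursion is infinite and $\sum_k\tau_k<\infty$. As $\|v^k\|_\infty\le L$, the $s^k$ converge uniformly to an element of $\mathcal S$. Then $\bigcup_kI(s^k)$ is finite, and only finitely many cones $N(s^k)$ occur. This is incompatible with the strict decrease of $f_k$, and the first assertion follows.

By (2.7), every pair (2.6) solves (1.1). For the converse, note that
$$N(s(t))\subset N(s^k)\quad\text{for }t\in[t_k,t_{k+1}),$$
since an affine function with values in $[-1,1]$ is constant if it attains $\pm1$ at an interior point. Let $(\tilde c,\tilde s)$ be any solution, and suppose that there is a largest $t_*<T$ with $\tilde s=s$ on $[0,t_*]$, say $t_*\in[t_k,t_{k+1})$. By Lemma 2.1, $\tilde s$ is continuous in the supremum norm. Shortly after $t_*$ no new index can therefore become active, and no active index can change sign. Hence
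$$\tilde c(t)\in N(\tilde s(t))\subset N(s(t_*))\subset N(s^k).$$
On the other hand $P_k\subset N(\tilde s(t_*))$ by (2.7), so (2.2) gives $F(\tilde c(t))\le f_k$. Thus $\tilde c(t)\in P_k$ and $\tilde s'(t)=v^k$ almost everywhere in a right neighbourhood of $t_*$, a contradiction. We conclude that $\tilde s=s$. The same comparison now gives $\tilde c\in P_k$ almost everywhere on $[t_k,t_{k+1})$.

Finally, $H$ is constant on the convex set $BP_k-y$, which is therefore a point if $H$ is rotund. If the atoms $a_j$, $j\in I(s^k)$, are linearly independent, then $P_k$ is a point as well. $\square$

Neither condition on $H$ can be weakened.

**Theorem 2.3.** *For $H$ satisfying (H), the following are equivalent.*

1. *For all $X$, all injective $A$ and weights satisfying (A), and all $y\in Y$, the flow (1.1) has exactly one global solution $(c,s)$.*
2. *$H$ is smooth and rotund.*

*For $H=\frac1p\|\cdot\|_Y^p$ with $p>1$, they hold if and only if the Banach space $Y$ is smooth and strictly convex.*

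*Proof.* Sufficiency is part of Theorem 2.2. For necessity we take a single atom $a\ne0$ and put $f(\gamma)=H(\gamma a-y)$. The chain rule gives $\partial f(\gamma)=\langle\partial H(\gamma a-y),a\rangle$. Suppose that $-m\in\partial f(0)$ with $m>0$. Then every minimizer $\gamma^*$ of $f$ is nonnegative, and a global solution is
$$s(t)=\min(mt,1),\qquad c(t)=0\ \ (t<1/m),\qquad c(t)=\gamma^*\ \ (t\ge1/m).$$

If $H$ is not smooth, choose $y$ with two different subgradients $\xi_1,\xi_2\in\partial H(-y)$, and choose $a$ with $\langle\xi_1-\xi_2,a\rangle\ne0$. Then $\partial f(0)$ is a nondegenerate interval. After replacing $a$ by $-a$ if necessary, it contains two negative numbers, which give different solutions.

If $H$ is constant on a segment $[r,r+a]$, take $y=\ell a-r$ with $\ell>0$. The convex function $f$ is constant, hence minimal, on $[\ell,\ell+1]$. For large $\ell$ we have $f(0)>f(\ell)$, so $\partial f(0)\subset(-\infty,0)$. Every $\gamma^*\in[\ell,\ell+1]$ now gives a solution.

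For powers of the norm, the two conditions are the definitions of a smooth and of a strictly convex space. $\square$

The theorem covers $L^p$ data fitting for $1<p<\infty$. It also covers the robust data term
$$H(r)=\int_\Omega\big(\sqrt{1+r^2}-1\big)\,dx\quad\text{on }Y=L^1(\Omega),\quad|\Omega|<\infty. \tag{2.8}$$

Positivity of the weights alone does not suffice, even for least squares. The next result shows that the lower bound among the standing assumptions of [1] is exactly what is needed for existence with all operators.

**Proposition 2.4.** *If $\inf_jw_j=0$, there are a compact injective $A:X\to\ell^2$ and data $y$ for which (1.1) with $H=\frac12\|\cdot\|^2$ has no solution beyond $t=1$.*

*Proof.* Choose distinct indices $j_k$ with $w_{j_k}\le2^{-k}$. Put $\theta_{j_k}=k/(k+1)$, and $\theta_j=0$ for all other $j$. With an orthonormal basis $\psi_0,\psi_1,\dots$ of $\ell^2$, let
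$$a_j=\theta_j\psi_0+\frac{2^{-j}}{1+w_j}\psi_j,\qquad y=\psi_0.$$
The operator $A\phi_j=w_ja_j$ is injective, and it is compact since $\sum_j\|A\phi_j\|<\infty$. The atoms are bounded, which suffices for (2.3).

Given a solution, we can therefore define $q(t)=\int_0^t(y-Bc)\,d\tau$, and $s=B^*q$. Let $\bar q(t)=\min(t,1)\psi_0$. Since $\|B^*\bar q\|_\infty\le1$, we have $\langle Bc,\bar q-q\rangle\le0$. Since $a_{j_k}\to\psi_0$, we have $\langle\psi_0,q\rangle\le1$, and hence $\langle y-\bar q',q-\bar q\rangle\le0$. Adding these inequalities gives $\frac{d}{dt}\|q-\bar q\|^2\le0$, so $q=\bar q$. Thus $Bc(t)=\psi_0$ for almost every $t>1$. But $\psi_0$ is not in the range of $B$. $\square$

## 3. Stability with Respect to the Data

The jump times move with the data, so we measure the error in $c$ in an integral norm. Throughout this section $A$ is injective, and $H$ is rotund and continuously Fréchet differentiable.

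For a finite index set $S$ and $z\in Y$, let $u_S(z)$ minimize $H(Bu-z)$ over the vectors supported in $S$, and let $\xi_S(z)=H'(Bu_S(z)-z)$. The minimizer is unique and locally bounded in $z$, so both maps are continuous. The flow is as stable as finitely many of these unconstrained fitting problems.

**Theorem 3.1.** *Under these assumptions, let $y\in Y$ and $T<\infty$. There are $n\in\mathbb N$, $C>0$ and a neighbourhood of $y$ such that, for all $\tilde y$ in it, the solutions for $y$ and $\tilde y$ satisfy*
$$\int_0^T\|c-\tilde c\|_1\,dt+\sup_{t\le T}\|s(t)-\tilde s(t)\|_\infty\le C\omega(\tilde y), \tag{3.1}$$
*where*
$$\omega(\tilde y)=\max_{S\subset\{1,\dots,n\}}\big(\|u_S(y)-u_S(\tilde y)\|_1+\|\xi_S(y)-\xi_S(\tilde y)\|\big).$$
*In particular the left-hand side tends to zero as $\tilde y\to y$.*

*Proof.* Choose $n$ with $|s_j(t)|\le\frac12$ for $j>n$ and $t\le T$. On $[0,T)$, the first $n$ components of $(c,s)$ solve the truncated problem with atoms $a_1,\dots,a_n$. For the moment let $(\tilde c,\tilde s)$ solve the truncated problem with data $\tilde y$.

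Let $\sigma^0,\dots,\sigma^m\in\{-1,0,1\}^n$ be the sign vectors of the successive values of $\tilde c$ on $[0,T)$, with supports $S_k$. We call this list the *pattern* of $\tilde y$. By (2.4) the $k$-th value is $u_{S_k}(\tilde y)$. The $S_k$ are distinct because the data term decreases strictly, so only finitely many patterns exist. After shrinking the neighbourhood, every pattern that occurs in it also occurs along a sequence converging to $y$.

Fix such a pattern. Let $\Pi(z)$ be the polyhedron of all $\tau\in[0,\infty)^{m+1}$ with $\sum_k\tau_k=T$ for which the numbers
$$p_j^k=-\sum_{l<k}\tau_l\langle\xi_{S_l}(z),a_j\rangle,\qquad j\le n,\quad k\le m+1,$$
satisfy $|p_j^k|\le1$, and also $p_j^k=p_j^{k+1}=\sigma_j^k$ for $j\in S_k$, $k\le m$. The vector $\tilde\tau$ of the durations of the steps of $\tilde c$ belongs to $\Pi(\tilde y)$.

Passing to the limit along a sequence with this pattern shows that $\Pi(y)\neq\emptyset$ and $\sigma_j^k\,u_{S_k}(y)_j\ge0$. So for every $\tau\in\Pi(y)$, the step function with values $u_{S_k}(y)$ and durations $\tau_k$ solves the truncated problem with data $y$. By uniqueness it equals $c$.

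Hoffman's bound [16] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. The vector $\tilde\tau$ violates those of $\Pi(y)$ by at most $C\omega(\tilde y)$, so some $\tau\in\Pi(y)$ satisfies $|\tau-\tilde\tau|\le C\omega(\tilde y)$. Comparing the values and the durations of the steps, we obtain
$$\int_0^T\big(\|c-\tilde c\|_1+\|H'(Bc-y)-H'(B\tilde c-\tilde y)\|\big)\,dt\le C\omega(\tilde y).$$
The constant can be chosen uniformly over the finitely many patterns.

Extend $\tilde s$ to all indices by $\tilde s(t)=-\int_0^tB^*H'(B\tilde c-\tilde y)\,d\tau$. Then (3.1) holds, and $|\tilde s_j|<1$ for $j>n$ if $\tilde y$ is close to $y$. Hence $(\tilde c,\tilde s)$ is the solution of the full problem on $[0,T)$. $\square$

For least squares in a Hilbert space, $u_S$ and $\xi_S$ are bounded linear maps, so the right-hand side of (3.1) is $O(\|y-\tilde y\|)$. By the implicit function theorem the same holds if $H$ is $C^2$ with $H''(r)[z,z]>0$ for all $r$ and $z\ne0$.

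This linear rate fails in $L^p(0,T;\ell^1)$ for $p>1$. Take least squares with one unit atom $a$, and the data $y=a$ and $\tilde y=(1+\delta)a$. Then $\tilde c-c\ge1$ on the interval $(\frac1{1+\delta},1)$.

## 4. Finite Termination and Operators with a Nullspace

We now allow a nullspace, and assume that $H$ is smooth, rotund and even. In particular $H$ vanishes only at zero. For exact data $y\in B(\ell^1)$, let $\Sigma$ be the set of solutions of $Bc=y$ with minimal $\ell^1$-norm. It is nonempty by (A) and weak\* compactness. The *source condition* reads
$$\exists\,q\in Y^*,\ \hat c\in\ell^1:\qquad\|B^*q\|_\infty\le1,\quad\hat c\in N(B^*q),\quad B\hat c=y. \tag{4.1}$$
For such a $q$, every solution of $Bc=y$ satisfies $\|c\|_1\ge\langle q,y\rangle=\|\hat c\|_1$, and therefore
$$\Sigma=\{c\in N(B^*q):Bc=y\}. \tag{4.2}$$
In finite dimensions the recursion always terminates (cf. [3, 13]). In infinite dimensions this is decided by (4.1).

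**Theorem 4.1.** *Let $H$ be smooth, rotund and even, and let $y\in B(\ell^1)$. The recursion (2.5) terminates if and only if (4.1) holds, and its last set $P_k$ is then $\Sigma$. Otherwise $\operatorname{dist}_{\ell^1}(c^k,\Sigma)\to0$ for every choice of $c^k\in P_k$.*

*Proof.* Let $r^k=Bc^k-y$ and $q^k=-\sum_{l<k}\tau_l\xi^l$, so that $s^k=B^*q^k$. If $v^k=0$, then $c^k$ minimizes $F$ on $\ell^1$, and hence $r^k=0$. So (4.1) holds with $q^k$ and $c^k$, and (4.2) gives $P_k=\Sigma$.

Suppose that the recursion does not terminate, and let $\nu$ be the norm of the elements of $\Sigma$. By (2.4) we have $\langle\xi^l,Bc^l\rangle=0$. The numbers $b_l=\tau_l\langle\xi^l,r^l\rangle\ge\tau_lH(r^l)\geq 0$ therefore satisfy
$$\sum_{l<k}b_l=\langle q^k,y\rangle\le\nu.$$
It follows that $H(r^k)\le\nu/t_k\to0$. For $l<k$, evenness gives
$$H(r^l)\ge H(-r^k)\ge H(r^l)-\langle\xi^l,r^k+r^l\rangle,$$
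so that $-\tau_l\langle\xi^l,r^k\rangle\le b_l$. For $m\le k$ we obtain
$$\|c^k\|_1=\langle q^k,y\rangle+\langle q^k,r^k\rangle\le\nu+\langle q^m,r^k\rangle+\sum_{l\ge m}b_l. \tag{4.3}$$
The choice $m=0$ gives $\|c^k\|_1\le2\nu$.

Consider any subsequence with a weak\* limit $\bar c$. Along it $r^k\rightharpoonup B\bar c-y$, and weak lower semicontinuity of $H$ implies $B\bar c=y$. Letting first $k\to\infty$ and then $m\to\infty$ in (4.3), we find $\limsup\|c^k\|_1\le\nu\le\|\bar c\|_1$. Hence $\bar c\in\Sigma$. Both the components and the norms converge, so the subsequence converges in $\ell^1$. This proves $\operatorname{dist}(c^k,\Sigma)\to0$.

If (4.1) held, $\bar c$ would have finite support by (4.2). Far along the subsequence, $c^k$ would have the signs of $\bar c$ on this support, so that $\bar c\in N(s^k)$. Then $f_k=0$ and $v^k=0$, a contradiction. $\square$

This yields the exact replacement for injectivity. A geometric uniqueness criterion of the same kind is known for the finite-dimensional lasso [7].

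**Corollary 4.2.** *Let $H$ be smooth, rotund and even. The flow (1.1) has a unique global solution for every $y\in Y$ if and only if the atoms $a_j$, $j\in I(B^*q)$, are linearly independent for every $q\in Y^*$ with $\|B^*q\|_\infty\le1$.*

*Proof.* For arbitrary data we have $s^k=B^*q^k$, so sufficiency follows from the last step in the proof of Theorem 2.2.

Conversely, suppose that $Bh=0$ for some $h\ne0$ supported in $I=I(B^*q)$. Let $\hat c$ equal $B^*q$ on $I$ and zero elsewhere, and put $y=B\hat c$. Then (4.1) holds, and by (4.2) the set $\Sigma$ contains $\hat c+\varepsilon h$ for all small $\varepsilon$. By Theorem 4.1 the last set $P_k$ is not a point, so (2.6) gives several solutions. $\square$

## 5. Block Sparsity and Complex Coefficients

Let now $c_j\in\mathbb R^{d_j}$ with Euclidean norm $|c_j|$, and write $\|c\|_1=\sum_j|c_j|$ and $\|s\|_\infty=\sup_j|s_j|$. The sign of $c_j\neq0$ is $c_j/|c_j|$, and $\operatorname{sign}(0)$ is the closed unit ball. Complex coefficients correspond to $d_j=2$.

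We take $Bc=\sum_jB_jc_j$ with linear maps $B_j:\mathbb R^{d_j}\to Y$. Assumption (A) now means that $|B_j^*q|\to0$ for all $q\in Y^*$. It again holds for bounded $A$ if the basis is split into finite blocks with weights bounded below. The definitions of $\mathcal S$, $I$ and $N$, the bound (2.1), and Lemma 2.1 with its proof carry over unchanged.

The proof of Theorem 2.2 does not carry over, because an active $s_j$ can rotate on the unit sphere and the cones $N(s(t))$ are no longer locally nested. We shall instead treat the flow locally as a perturbation of a linear complementarity system. The required estimate is a form of the $W^{1,1}$-Lipschitz continuity of polyhedral Skorokhod maps, due to Desch and Turi [6] and Krejčí and Vladimirov [17]. We include a direct proof.

**Lemma 5.1.** *Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite. There is a constant $C_M$, depending only on $M$, with the following property. If $z:[a,b]\to\mathbb R^n$ is absolutely continuous, $\mu$ and $g$ are integrable, and*
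$$z'=M\mu+g,\qquad z_j\mu_j\le0\quad(j=1,\dots,n)$$
*almost everywhere, then*
$$\int_a^b\|\mu\|_1\le C_M\Big(\|z(a)\|_1+\int_a^b\|g\|_1\Big).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $E$ denote the bracket on the right. All constants below depend only on $M$.

Suppose first that $z$ has no zero. Put $|z|_*^2=\langle M^{-1}z,z\rangle$ and $D=\sum_j|z_j\mu_j|/|z|_*$. Then $\frac d{dt}|z|_*\le-D+|g|_*$, and hence
$$\sup\|z\|_1+\int_a^bD\le CE. \tag{5.1}$$
Let $\kappa\ge1$ bound the $\ell^1$ operator norm of $M$. Let $K\ge1$ be an admissible constant for all proper principal submatrices, and set $\theta=1/(4n\kappa K)$.

Given $\alpha\in[a,b)$, let $\rho=\|z(\alpha)\|_\infty$. One of the $n$ open intervals $(\theta^{i+1}\rho,\theta^i\rho)$, $0\le i<n$, contains none of the numbers $|z_j(\alpha)|$. Denote it by $(\theta\eta,\eta)$, and let $S=\{j:|z_j(\alpha)|\le\theta\eta\}$. This is a proper subset of the indices, and $|z_j(\alpha)|\ge\eta$ outside it. Let $\alpha'$ be the first time at which
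$$W:=\int_\alpha^{\alpha'}(\|\mu\|_1+\|g\|_1)=\frac{\eta}{2\kappa},$$
and call $[\alpha,\alpha']$ a complete step. If there is no such time, put $\alpha'=b$.

On $[\alpha,\alpha']$ we have $\|z-z(\alpha)\|_1\le\eta/2$. Thus $|z_j|\ge\theta^n\rho/2$ for $j\notin S$, while $|z|_*\le C\rho$. This gives $\|\mu_{S^c}\|_1\le CD$. We apply the induction hypothesis to
$$z_S'=M_{SS}\mu_S+(M_{SS^c}\mu_{S^c}+g_S)$$
and obtain
$$W\le Kn\theta\eta+C\int_\alpha^{\alpha'}(D+\|g\|_1).$$
In a complete step $Kn\theta\eta=W/2$, and so $W\le2C\int_\alpha^{\alpha'}(D+\|g\|_1)$.

Start at $a$ and repeat this construction. Each complete step has $W\ge\theta^n\min\|z\|_\infty/(2\kappa)>0$, so there are finitely many. A final incomplete step has $W\le\sup\|z\|_1$. Summation and (5.1) prove the claim in this case.

For general $z$, exhaust each component of $\{z\ne0\}$ by compact intervals and add the resulting estimates. The initial terms vanish in the limit, except possibly for a component starting at $a$. On $\{z=0\}$ we have $z'=0$ almost everywhere, and thus $\mu=-M^{-1}g$. $\square$

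Let $E_n$ denote the space of sequences supported in the first $n$ blocks.

**Theorem 5.2.** *In the block setting assume (A) and (H). Let $H$ be smooth and rotund, and let $B$ be injective on every $E_n$.*

1. *The flow (1.1) has a global solution. For every solution, after modification on a null set, $c$ is right-continuous and $c(t)$ is the unique minimizer of $F$ on $N(s(t))$.*
2. *Suppose in addition that each restriction $F|_{E_n}$ is $C^2$ with positive definite Hessian on the set where $F>0$. Then the solution is unique.*

*Proof.* On each $E_n$ the function $F$ is coercive, convex and differentiable, hence $C^1$.

*Existence.* It suffices to solve the equation from an arbitrary $\sigma\in\mathcal S$ on an interval of the fixed length $1/(2L)$, with end value in $\mathcal S$. Choose $n$ with $|\sigma_j|\le\frac12$ for $j>n$. On $E_n$ we perform the Bregman iteration with step $h>0$, starting from the first $n$ blocks of $\sigma$:
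$$c^{k+1}\in\operatorname*{argmin}_{c\in E_n}\big(hF(c)+\|c\|_1-\langle s^k,c\rangle\big),\qquad s^{k+1}=s^k-h\nabla F(c^{k+1}).$$
Optimality gives $\|s^{k+1}\|_\infty\le1$ and $c^{k+1}\in N(s^{k+1})$, and hence $\langle s^{k+1}-s^k,c^{k+1}\rangle\ge0$. Comparison with zero gives $F(c^{k+1})\le F(0)$.

Let $s_h$ be the piecewise affine interpolant, and let $c_h=c^{k+1}$ on $(kh,(k+1)h]$. Then $c_h$ and $s_h'$ are uniformly bounded, and
$$F(u)\ge F(c_h)-\langle s_h',u\rangle\quad\text{for all }u\in E_n. \tag{5.2}$$
Along a sequence $h\to0$ we have $s_h\to s$ uniformly, and $s_h'\rightharpoonup s'$ and $c_h\rightharpoonup c$ in $L^2$. Since $\|c_h\|_1=\langle s_h,c_h\rangle+O(h)$, lower semicontinuity yields $\int\|c\|_1\le\int\langle s,c\rangle$. Thus $c\in N(s)$ almost everywhere, and $\langle s',c\rangle=0$ as in Lemma 2.1.

Integrate (5.2) over arbitrary subintervals and pass to the limit, for $u$ in a countable dense set. We find that, for almost every $t$ and all $u\in E_n$,
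$$F(u)\ge F(c)-\langle s',u\rangle=F(c)-\langle s',u-c\rangle.$$
Hence $s'=-\nabla F(c)$ on $E_n$, and $F(c)\le F(0)$. For $j>n$ set $c_j=0$ and $s_j(t)=\sigma_j-\int_0^tB_j^*H'(Bc-y)\,d\tau$. By (2.1) these blocks stay in the unit ball up to time $1/(2L)$, and $s(t)\in\mathcal S$ by dominated convergence.

*Right limits.* Let $(c,s)$ be any solution. Fix $t_0$, and put $\sigma=s(t_0)$ and $I=I(\sigma)$. By rotundity and injectivity, $F$ has a unique minimizer $u$ on $N(\sigma)$. For $t$ near $t_0$ we have $I(s(t))\subset I$. By (2.2), outside a null set the values $c(t)$ with $t>t_0$ satisfy $F(c(t))\le F(u)$, so they are bounded near $t_0$. Every cluster point as $t\downarrow t_0$ lies in $N(\sigma)$ and has value at most $F(u)$. Therefore
$$\operatorname*{ess\,lim}_{t\downarrow t_0}c(t)=u. \tag{5.3}$$
These essential right limits exist at every time. They form a right-continuous function that equals $c$ at its Lebesgue points, which proves the first assertion.

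*Uniqueness.* Let $(\tilde c,\tilde s)$ be a second solution with $\tilde s(t_0)=\sigma$. By continuity of $s$ and $\tilde s$, it suffices to show that the two solutions agree in a right neighbourhood of $t_0$. If $I$ is empty, then $c=\tilde c=0$ there. If $F(u)=0$, then (2.2) gives $Bc=B\tilde c=y$, and so $c=\tilde c$. In both cases $s=\tilde s$ follows from the equation.

Otherwise $F$ is $C^2$ near $u$ on the blocks in $I$. For $j\in I$ write
$$c_j=\lambda_js_j,\qquad\lambda_j=|c_j|,\qquad x_j=\tfrac12(1-|s_j|^2).$$
Then $x_j\ge0$, $\lambda_j\ge0$ and $x_j\lambda_j=0$. Moreover
$$x_j'=s_j\cdot\nabla_jF\big((\lambda_is_i)_{i\in I}\big)=:G_j(\lambda,s_I),$$
and the same relations hold for the second solution. The map $G$ is $C^1$ near $((|u_j|)_{j\in I},\sigma_I)$. Its derivative with respect to $\lambda$ at this point is the symmetric positive definite matrix
$$M_{ij}=\sigma_i\cdot\nabla^2_{ij}F(u)\,\sigma_j,\qquad i,j\in I.$$

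Put $z=x-\tilde x$ and $\mu=\lambda-\tilde\lambda$. Then $z(t_0)=0$ and
$$z_j\mu_j=-x_j\tilde\lambda_j-\tilde x_j\lambda_j\le0.$$
By (5.3), on a short interval after $t_0$ both solutions remain almost everywhere in an arbitrarily small ball around the point of linearization. There the mean value theorem gives
$$z'=M\mu+g,\qquad\|g\|_1\le\frac{\|\mu\|_1}{2C_M}+C|s_I-\tilde s_I|.$$
We apply Lemma 5.1 and absorb the first term, which yields
$$\int_{t_0}^t\|\mu\|_1\le C\int_{t_0}^t|s_I-\tilde s_I|.$$
Since $\nabla F$ is Lipschitz near $u$, the flow equation now implies
$$|s_I(t)-\tilde s_I(t)|\le C\int_{t_0}^t\big(\|\mu\|_1+|s_I-\tilde s_I|\big)\le C\int_{t_0}^t|s_I-\tilde s_I|.$$
Gronwall's lemma gives $s_I=\tilde s_I$, and then $\mu=0$. Hence $c=\tilde c$ on this interval, and the remaining blocks of $s$ and $\tilde s$ agree by (1.1). $\square$

The second-order condition holds, for example, for the data term (2.8) whenever $B$ is injective on each $E_n$ and the $B_j$ map into $L^2(\Omega)$. The Hessian in the direction $h$ is then
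$$\int_\Omega\big(1+(Bc-y)^2\big)^{-3/2}(Bh)^2\,dx,$$
which is continuous in $c$ and positive for $h\ne0$. Unlike the conditions in Theorem 2.3, the second-order condition is only shown to be sufficient. We do not know the exact class of admissible data terms for block sparsity.
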